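\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\Diamond}
\newcommand{\G}{\Box}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\fr}{\mathsf{from}}
\newcommand{\tto}{\mathsf{to}}
\newcommand{\fin}{\mathsf{end}}
\newcommand{\var}[1]{\mathit{#1}}

\title{Conformant Planning for All $\exists^*\forall^*$ HyperLTL Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beutner and Finkbeiner reduced model-checking of $\exists^n\forall^m$ HyperLTL formulas to conformant planning, provided that the body of the formula is a reachability property.
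We remove this restriction while keeping finite plans and ordinary goals.
For a fixed formula and a system with locations $L$, our planning problem has $O(|L|^m\log|L|)$ states, compared with the earlier $O(|L|^{n+m})$.
If the body is recognized by a deterministic B\"uchi automaton, $O(|L|^m)$ states suffice.
For every $m\geq 1$, both bounds are worst-case optimal among encodings whose plans are at most polynomially shorter than a lasso-shaped witness.
For symbolic systems, we give two polynomial-size STRIPS encodings.
One has size linear in the formula and $n+m$ copies of the system description.
The other uses only $m$ copies of the system variables, plus a number of fluents linear in the formula and logarithmic in the system description.
\end{abstract}

\section{Introduction}

This paper shows how a conformant planner can check any $\exists^*\forall^*$ HyperLTL property, and how large the planning problem must be if its plans are to exhibit witnesses.

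\paragraph{Plans as Witnesses}
A conformant plan is a finite action sequence that reaches a goal under every resolution of non-determinism.
A HyperLTL formula \cite{CFK14} with prefix $\exists^n\forall^m$ asks for $n$ paths of a system that satisfy an LTL body together with any $m$ further paths.
Beutner and Finkbeiner \cite{BF25} connect the two problems by letting the plan choose the existential paths and the non-determinism choose the universal ones.
Their main theorem says that this encoding is sound and complete when the body is a reachability property.
For other bodies, they propose to change the target to planning with LTL objectives.

\paragraph{Beyond Reachability}
A fairness assumption is enough to leave the reachability fragment.
Suppose that the output $o$ of every fair execution should also be produced by a fair execution whose secret input $h$ is a dummy value $\dagger$.
A violation is expressed by
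\[
\exists\pi_1.\,\forall\pi_2.\ \G\F\var{sched}_{\pi_1}\land
\big(\F\G\neg\var{sched}_{\pi_2}\lor\F(o_{\pi_1}\neq o_{\pi_2})\lor\F(h_{\pi_2}\neq\dagger)\big).
\]
No finite prefix settles this body.
Nor does it suffice to find a loop that returns to the same belief, that is, the same set of possible states.
A belief does not record which state leads to which, and so does not tell us whether one of the paths $\pi_2$ is fair.

\paragraph{Arbitrary Bodies as Conformant Planning}
Our first result (Theorem~\ref{thm:main}) is a sound and complete encoding for \emph{every} LTL body, into the same planning model as in \cite{BF25}.
A plan writes down a lasso for the existential paths and annotates its loop with ranks.
The non-determinism searches for a mistake in the annotation.
Comparing two ranks directly would need quadratically many states.
We instead make the plan list its annotations in the order of their ranks, so that an execution that remembers a state needs only one bit of its rank.
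For a fixed formula and a system with locations $L$, this gives $O(|L|^m\log|L|)$ states.
For recurrence bodies, which are those recognized by deterministic B\"uchi automata, it gives $O(|L|^m)$.
These include all reachability bodies, for which \cite{BF25} uses $\Theta(|L|^{n+m})$ states.
Our general encoding is also singly exponential in the body, whereas the deterministic automaton used in \cite{BF25} can be doubly exponential.

\paragraph{The Cost of Liveness}
Our second result (Theorem~\ref{thm:opt}) shows that both bounds are worst-case optimal for every $m$.
It applies to \emph{faithful} encodings, whose plans are at most polynomially shorter than some lasso-shaped witness.
These include ours and that of \cite{BF25}.
The theorem also locates the logarithmic factor.
Extend reachability bodies by one disjunct $\chi$, an LTL formula that is not valid and is evaluated on a universal path.
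The optimal number of states is then $\Theta(|L|^m)$ if $\chi$ is a recurrence property, and $\Theta(|L|^m\log|L|)$ for every other $\chi$.

\paragraph{Symbolic Systems}
The STRIPS encoding of \cite{BF25} has a number of effects exponential in $n+m$, and one fluent per state of the deterministic automaton.
Our third result (Theorem~\ref{thm:strips}) removes both costs, again for arbitrary bodies.
For a system $\calT$ with variables $X$ and a formula $\varphi$, one encoding has size $O((n+m)|\calT|+|\varphi|)$.
A second has polynomial size and $m|X|+O(|\varphi|+\log|\calT|)$ fluents.
Faithful encodings can require $m|X|+\log_2|X|-O(1)$ fluents for a fixed formula.

\paragraph{Supplementary Materials}
The main text gives the constructions and sketches the proofs. The appendices prove every statement in full.

\section{Related Work}

\paragraph{Hyperproperty Model-Checking}
Complete HyperLTL model checkers rely on complementation or language inclusion of $\omega$-automata \cite{BF23,Pac26}.
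The simulation-based loop conditions of Hsu et al.\ \cite{HSSB23} treat invariant bodies with one quantifier alternation.
The tool HyperLasso proposes lassos with an SMT solver and confirms them with an LTL model checker (see \cite{Pac26}).
In our encodings, a single planning query covers both the search for a lasso and its confirmation.

\paragraph{Hyperproperties and Planning}
The closest work is \cite{BF25}, whose models and whose reading of plans as existential paths we adopt.
An earlier reduction to contingent planning is sound but incomplete \cite{BF24}.
The bare existence of a polynomial reduction for arbitrary bodies follows from known complexity results: the model-checking problem is in EXPSPACE by the automata construction \cite{CFK14,Rabe16}, and propositional conformant planning is EXPSPACE-complete \cite{HJ99}.
Our contribution consists of direct encodings, their size bounds, and the matching lower bounds.

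\paragraph{Temporal Goals and Lassos}
De Giacomo and Vardi \cite{DV99} solve planning for temporal goals under incomplete information with automata.
Patrizi et al.\ \cite{PLDG11} compile LTL goals in deterministic domains to classical planning by searching for a lasso.
Our linear-size encoding saves a state at the start of the loop, as in the liveness-to-safety translation of Biere et al.\ \cite{BAS02}.
Writing a lasso as a finite word with a separator is due to Calbrix et al.\ \cite{CNP93}.

\paragraph{Ranks and Witness Length}
Ranks are a standard tool in B\"uchi complementation \cite{Kla91,KV01}.
Our two state bounds mirror the exponents $N\log N$ of complementation and $N$ of the breakpoint construction \cite{MH84}.
Letting a non-deterministic automaton guess an error in a long word goes back to Meyer and Stockmeyer \cite{MS72}.
Kupferman and Piterman \cite{KP09} show that shortest witnesses of universal co-B\"uchi automata can have length $2^{\Omega(N\log N)}$.
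This is essentially our lower bound for $m=1$ and $\chi=\F\G a$.
For larger $m$, the hard automaton has to arise from $m$ copies of a small system and one fixed formula.
We build such systems using the acyclicity idea of Michel's lower bound \cite{Mic88}.

\section{Preliminaries}

\subsection{Conformant Planning}

\begin{definition}
A planning problem $\calP=(S,s_0,G,\calO)$ consists of a finite state set $S$, an initial state $s_0$, goal states $G\subseteq S$, and a finite action set $\calO$.
An action $a$ has a precondition $\var{pre}_a\subseteq S$ and an effect $\var{eff}_a:\var{pre}_a\to 2^S\setminus\{\emptyset\}$.
\end{definition}

The initial \emph{belief} is $\{s_0\}$.
Action $a$ is applicable to a belief $B$ if $B\subseteq\var{pre}_a$, and then yields $\bigcup_{s\in B}\var{eff}_a(s)$.
A \emph{conformant plan} is a finite sequence of successively applicable actions whose last belief is contained in $G$.
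A shortest one repeats no belief, so its length is below $2^{|S|}$.
In our encodings no action is applicable once the goal is reached, which meets the convention of \cite{BF25} that the goal cannot be left.

\subsection{Transition Systems}

\begin{definition}
A transition system (TS) $\calT=(L,l_{\var{init}},\D,\kappa,\ell)$ consists of finite sets of locations $L$ and directions $\D$, an initial location, a transition function $\kappa:L\times\D\to L$, and a labeling $\ell:L\to 2^{\var{AP}}$.
\end{definition}

A path is the location sequence obtained from $l_{\var{init}}$ by following an infinite sequence of directions.
Numbering the successors of each location does not change the paths, so we assume $|\D|\leq|L|$.

\subsection{HyperLTL and Automata}

We consider formulas
\[
\varphi=\exists\pi_1\ldots\exists\pi_n.\,\forall\pi_{n+1}\ldots\forall\pi_{n+m}.\ \psi \qquad(n,m\geq1),
\]
where $\psi$ is built from atoms $a_{\pi_i}$ using $\land,\neg,\bigcirc,\U$.
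The size $|\varphi|$ is $n+m$ plus the number of subformulas of $\psi$.
The body is evaluated as in LTL, reading $a_{\pi_i}$ on the $i$th path.
A \emph{witness} is an $n$-tuple of paths that satisfies $\psi$ together with every $m$-tuple of paths, and $\calT\models\varphi$ means that a witness exists.
The \emph{trace} of a witness is the sequence of truth values of the atoms $a_{\pi_i}$, $i\leq n$, that occur in $\psi$.

An LTL formula is a \emph{reachability} property if every model has a finite prefix all of whose extensions are models.
It is a \emph{recurrence} property if a deterministic B\"uchi automaton recognizes it.
Recurrence properties include the reachability properties and are closed under disjunction.

There is a non-deterministic B\"uchi automaton (NBA) for $\neg\psi$ with $2^{O(|\varphi|)}$ states \cite{VW94}.
An NBA that rejects some word rejects a word of the form $uv^\omega$ \cite{Buc62}.
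We call an NBA \emph{trapping} if all successors of accepting states are accepting.
If $\psi$ is a recurrence property, then $\neg\psi$ has a trapping NBA.
It runs a non-accepting copy of a complete deterministic automaton for $\psi$, and may switch to an accepting copy from which the originally accepting states have been deleted.

\section{Arbitrary $\exists^*\forall^*$ Formulas as Planning}\label{sec:enc}

Fix $\calT$, $\varphi$, and an NBA $\calB=(Q,q_0,\delta,F)$ for $\neg\psi$.

\paragraph{Moves}
A \emph{move} is an element $\mu=(d_i,\lambda_i)_{i\leq n}$ of $M:=(\D\times\ell(L))^n$.
For each existential path, it announces the current label and selects the next direction.
The directions in a word $w\in M^\omega$ determine $n$ paths.
We call $w$ a \emph{witness word} if all announced labels are correct and these paths form a witness.
Because labels are announced, each existential path can be checked separately.

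\begin{definition}\label{def:refuter}
The \emph{refuter} $\calC$ is the NBA over $M$ with states
\[
Z:=(L^m\times Q)\ \uplus\ (\{1,\ldots,n\}\times L)\ \uplus\ \{\var{err}\}.
\]
Its initial states are $(l_{\var{init}},\ldots,l_{\var{init}},q_0)$ and all $(i,l_{\var{init}})$.
Its accepting states are $Z_F:=(L^m\times F)\cup\{\var{err}\}$.
On the move $(d_i,\lambda_i)_{i\leq n}$:
\begin{itemize}[nosep]
\item $(l_1,\ldots,l_m,q)$ goes to every $(l'_1,\ldots,l'_m,q')$ such that each $l'_j$ is a successor of $l_j$ and $q'\in\delta(q,(\lambda_1,\ldots,\lambda_n,\ell(l_1),\ldots,\ell(l_m)))$;
\item $(i,l)$ goes to $(i,\kappa(l,d_i))$ if $\lambda_i=\ell(l)$, and to $\var{err}$ otherwise;
\item $\var{err}$ goes to itself.
\end{itemize}
We write $N:=|Z|=|L|^m|Q|+n|L|+1$.
\end{definition}

A run reaches $\var{err}$ exactly when some label is announced incorrectly.
If all labels are correct, an accepting run consists of $m$ paths and an accepting run of $\calB$ on all $n+m$ paths.
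Thus \emph{$\calC$ rejects exactly the witness words}.
If $\calB$ is trapping, so is $\calC$.

\paragraph{Certificates}
A plan will certify that $\calC$ rejects some $uv^\omega$.
Fix a height $H$ with $2\leq H\leq N$.
A \emph{value} is a number $c\in\{0,\ldots,2H\}$, and $c^+$ is the least even number that is at least $c$.
Besides the moves and a separator $\#$, we use the letters
\[
\fr(z,c,\mu)\qquad\text{and}\qquad\tto(z,c)
\]
for states $z$, values $c$, and moves $\mu$.
For $z\in Z_F$, the letter $\tto(z,c)$ exists only if $c$ is odd.
These letters give a state a value before and after a step of the loop.

\begin{definition}\label{def:cert}
A word is \emph{well-formed} if it has the form $u\,\#\,R_1\mu_1\cdots R_r\mu_r$, where $u\in M^*$, $r\geq1$, each $\mu_i$ is a move, and each \emph{block} $R_i$ is a sequence of from- and to-letters.
It is an \emph{$H$-certificate} for $(u,\mu_1\cdots\mu_r)$ if the following hold.
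\begin{enumerate}[label=(C\arabic*),nosep]
\item All from-letters in $R_i$ carry the move $\mu_i$, and no two of them have the same state.
\item Within each block, the values are non-decreasing.
\item Every state that $\calC$ can reach on $u$ has a from-letter in $R_1$.
\item If $\fr(z,c,\mu)$ occurs in a block, every $\mu$-successor of $z$ has a to-letter later in that block.
\item If $\tto(z,c)$ occurs in $R_i$ with $i<r$, then $R_{i+1}$ has a from-letter with state $z$ and value $c$.
\item If $\tto(z,c)$ occurs in $R_r$, then $R_1$ has a from-letter with state $z$ and value $c^+$.
\end{enumerate}
\end{definition}

Condition (C4) does not compare values. The comparison follows from the order of the letters and (C2).
Conditions (C5) and (C6) only ask for equalities, which can be refuted one bit at a time.

\begin{lemma}\label{lem:detect}
The finite words that are not $H$-certificates are recognized by a non-deterministic finite automaton $\calE_H$ with $O(N\log H)$ states.
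It can be constructed in time polynomial in $N$ and $|M|$.
\end{lemma}

\paragraph{Planning Encoding}
The planning problem runs $\calE_H$ on the plan and allows the plan to stop only if no run has found an error.

\begin{definition}\label{def:plan}
The states of $\calP^H_{\calT,\varphi}$ are those of $\calE_H$ and three new states $s_0,\bot,\top$. The goal is $\{\top\}$.
Each letter $a$ is an action that is applicable outside $\top$.
It leads from a state to $\bot$ and to all of its $a$-successors in $\calE_H$.
Here $s_0$ has the successors of all initial states, and $\bot$ has none.
One further action $\fin$ leads to $\top$. It is applicable in $\bot$ and in the non-final states of $\calE_H$.
\end{definition}

\begin{theorem}[Soundness and Completeness]\label{thm:main}
Let $\varphi$ be an $\exists^n\forall^m$ formula with an arbitrary LTL body.
Then $\calP^N_{\calT,\varphi}$ has $O(N\log N)$ states, and it has a conformant plan if and only if $\calT\models\varphi$.
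If $\calB$ is trapping, the same equivalence holds for $\calP^2_{\calT,\varphi}$, which has $O(N)$ states.
In both cases, the moves $u$ before and $v$ after $\#$ in any conformant plan form a witness word $uv^\omega$.
\end{theorem}

\begin{proof}[Proof Sketch]
The conformant plans are the certificates followed by $\fin$.
Given a certificate, the values along any run on $uv^\omega$ never decrease, so they stabilize.
The final value is even by (C6), so the run eventually avoids $Z_F$.
Conversely, if $uv^\omega$ is rejected, a run can visit $Z_F$ in at most $N-1$ iterations of $v$. Counting these iterations yields the values.
In the trapping case, one may repeat $v$ until no run that starts an iteration in $Z_F$ survives it, and then height $2$ is enough.
Appendix~\ref{app:enc} has the full proof.
\end{proof}

For a fixed formula, the construction takes polynomial time and gives $O(|L|^m\log|L|)$ states, or $O(|L|^m)$ for a recurrence body.
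It uses $O(NH|M|)$ actions, which is more than the $|\D|^n$ of \cite{BF25}.

\section{The Cost of Liveness in Planning States}\label{sec:opt}

An \emph{encoding} for $\varphi$ maps each TS $\calT$ to a planning problem that has a conformant plan if and only if $\calT\models\varphi$.
A lower bound needs some restriction, since an encoding could decide the instance and output a trivial problem.
We only restrict the length of plans.

\begin{definition}
An encoding for $\varphi$ is \emph{faithful} if there is a polynomial $p$ with the following property.
Whenever the problem for $\calT$ has a conformant plan of length $s$, some witness has a trace $xy^\omega$ with $|xy|\leq p(s+|L|)$.
\end{definition}

The encodings of Theorem~\ref{thm:main} are faithful.
So is that of \cite{BF25}: repeating one action after the plan closes a lasso within $|L|^n$ steps.

\paragraph{Adding One Objective}
For an LTL formula $\chi$, let $\chi[\pi]$ denote its evaluation on the path $\pi$.
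Let $\Phi_m(\chi)$ consist of all formulas
\[
\exists\pi_1\ldots\exists\pi_n.\,\forall\pi_{n+1}\ldots\forall\pi_{n+m}.\ \rho\lor\chi[\pi_{n+1}],
\]
where $n\geq1$ and $\rho$ is a reachability property over all $n+m$ paths and any propositions.
The fragment treated in \cite{BF25} corresponds to $\chi=\var{false}$.

\begin{theorem}[Optimality]\label{thm:opt}
Let $m\geq1$, and let $\chi$ be an LTL formula that is not valid. Put
\[
f(x):=\begin{cases}x^m&\text{if $\chi$ is a recurrence property,}\\ x^m\log x&\text{otherwise.}\end{cases}
\]
Every formula in $\Phi_m(\chi)$ has a faithful encoding with $O(f(|L|))$ states.
For some formula in $\Phi_m(\chi)$ with $n=1$, every faithful encoding has $\Omega(f(|L|))$ states in the worst case.
\end{theorem}

\begin{proof}[Proof Sketch]
The upper bounds follow from Theorem~\ref{thm:main}.
For the lower bounds, the existential path describes a computation on a tape with $K=\Theta(|L|^m)$ cells, and each universal path supplies one digit of a tape address.
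A reachability body can force the computation to count to $2^K$.
With liveness, we also place $K$ items on the tape and force the computation's claims about their order to be eventually consistent.
The computation must then enumerate all $K!$ arrangements.
By Landweber's theorem, any $\chi$ that is not a recurrence property can express the liveness needed.
Shortest plans have length below $2^{|S|}$, so a faithful encoding needs $\Omega(K)$ and $\Omega(\log K!)$ states, respectively.
Appendix~\ref{app:opt} has the full proof.
\end{proof}

\section{STRIPS Encodings of Symbolic Systems}\label{sec:sym}

\subsection{Symbolic Models}

We again use the models of \cite{BF25}.
A STRIPS problem has a set $P$ of fluents, and its states are the subsets of $P$.
An action has a set of required fluents and a set of effects $\langle\var{con},\var{add},\var{del}\rangle$.
In state $s$, one effect whose Boolean condition $\var{con}$ holds is chosen non-deterministically, giving $(s\setminus\var{del})\cup\var{add}$.
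Our problems have one initial state and one goal fluent, and each action has an enabled effect in every state.

A symbolic transition system (STS) $\calT=(X,v_{\var{init}},\D)$ has Boolean variables $X$, which also serve as propositions, and an initial valuation.
A direction consists of a Boolean guard and two sets of variables to be set and cleared.
Paths are infinite and use only directions whose guards hold.
We measure the sizes of systems and planning problems in symbols, so $|X|\leq|\calT|$.
For faithfulness we take $|L|:=2^{|X|}$.

\subsection{A Symbolic Refuter}

A move now consists of directions $d_1,\ldots,d_n$ and an announced truth value for each atom $x_{\pi_i}$ of $\psi$ with $i\leq n$.
A witness word must in addition respect the guards of its directions.
We implement the refuter with the usual symbolic tableau \cite{BCM92}.
Its \emph{register} $Y$ consists of $m$ copies of $X$, the flags $\var{role}_0,\ldots,\var{role}_n,\var{dead},\var{err},\var{acc}$, and flags $\var{now}_\theta,\var{next}_\theta,\var{seen}_\theta$ for the subformulas $\theta$ of $\psi$.
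Thus $|Y|=m|X|+O(|\varphi|)$.

A \emph{command} is a set of conditional effects, at least one of which is enabled in every state.
At the start, all copies equal $v_{\var{init}}$ and all flags are false.
The \emph{initialization} uses one command to choose a role and one command for each $\theta\neq\psi$ to guess $\var{now}_\theta$.

\begin{definition}\label{def:step}
The \emph{step program} of a move is the following sequence of commands.
Items 1--5 do nothing unless $\var{role}_0$ holds.
\begin{enumerate}[nosep]
\item For each $\theta$, guess $\var{next}_\theta$.
\item For each $\theta$, set $\var{dead}$ if $\var{now}_\theta$ differs from its required value.
For an existential atom this is the announced value, and for a universal atom it is the value in the corresponding copy of $X$.
For $\neg\alpha$, $\alpha\land\beta$, $\bigcirc\alpha$, and $\theta=\alpha\U\beta$, it is, respectively,
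\[
\neg\var{now}_\alpha,\quad \var{now}_\alpha\land\var{now}_\beta,\quad \var{next}_\alpha,\quad \var{now}_\beta\lor(\var{now}_\alpha\land\var{next}_\theta).
\]
\item For each $\theta=\alpha\U\beta$, set $\var{seen}_\theta$ if $\neg\var{now}_\theta\lor\var{now}_\beta$.
\item For each $\theta$, copy $\var{next}_\theta$ to $\var{now}_\theta$.
\item For each copy of $X$, apply some enabled direction, or set $\var{dead}$ if there is none.
\item For each $i\in\{1,\ldots,n\}$, do the following if $\var{role}_i$ holds.
For each atom $x_{\pi_i}$, set $\var{err}$ if its announced value differs from $x$ in the first copy.
Then apply $d_i$ to the first copy, or set $\var{err}$ if its guard fails.
\item If $\var{role}_0\land\neg\var{dead}$ holds and $\var{seen}_\theta$ holds for all until-formulas $\theta$, set $\var{acc}$ and clear the $\var{seen}$ flags. Otherwise copy $\var{err}$ to $\var{acc}$.
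\end{enumerate}
\end{definition}

The program has $O(|\varphi|)$ slots, each holding one command.
Each component of the move selects the command in one slot, and the other slots are fixed.
We can therefore \emph{spell} a move by the names of its commands.
All commands together have size $O((n+m)|\calT|+|\varphi|)$.

\begin{lemma}\label{lem:sym}
Let $\calC$ be the NBA with states $2^Y$ whose initial states are the outcomes of the initialization, whose transitions are the executions of the step programs, and whose accepting states are those containing $\var{acc}$.
Then $\calC$ rejects exactly the witness words.
\end{lemma}

\subsection{Model-Checking as STRIPS Planning}

\begin{theorem}[Soundness and Completeness]\label{thm:strips}
Given an STS $\calT$ and an $\exists^n\forall^m$ formula $\varphi$ with an arbitrary LTL body, one can construct in polynomial time
\begin{enumerate}[label=(\alph*),nosep]
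\item a STRIPS problem of size $O((n+m)|\calT|+|\varphi|)$, and
\item a STRIPS problem with $m|X|+O(|\varphi|+\log|\calT|)$ fluents,
\end{enumerate}
each of which has a conformant plan if and only if $\calT\models\varphi$. Both encodings are faithful.
\end{theorem}

\begin{proof}[Proof Sketch]
For (a), the plan spells $u$ and $v$.
At the start of $v$, the non-determinism picks any register valuation and saves a copy of it.
After $v$, the belief describes which states lead to which.
The plan then lists a ranking as a sequence of DNFs, and a constant number of flags check it.
For (b), the plan writes a certificate of Definition~\ref{def:cert} in binary.
Every error check needs to remember only one state or one value, so all checks can share one register.
Appendix~\ref{app:sym} has the full proof.
\end{proof}

\begin{corollary}\label{cor:fluents}
For every $m\geq1$, there are an $\exists\forall^m$ formula and an infinite family of STSs of size $O(|X|^2)$ on which the optimal number of fluents of a faithful STRIPS encoding is $m|X|+\Theta(\log|X|)$.
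More precisely, at least $m|X|+\log_2|X|-O(1)$ are needed.
\end{corollary}

\section{Conclusion and Future Work}

Conformant planning with ordinary goals handles all of $\exists^*\forall^*$ HyperLTL, with fewer states than were previously used for reachability bodies.
Among faithful encodings, the worst-case cost of going beyond recurrence properties is a logarithmic factor.

We have not implemented the encodings and make no claim about their behavior with existing planners.
The encoding of Theorem~\ref{thm:strips}(a) is the natural one to try, because its plans are short whenever a short lasso has a ranking with small DNFs.
We leave open whether one STRIPS encoding can meet both bounds of Theorem~\ref{thm:strips}.

\appendix

\section{Proofs for Section~\ref{sec:enc}}\label{app:enc}

Lemmas~\ref{lem:rank}--\ref{lem:complete} hold for any NBA $\calC$ with $N$ states, so they also apply to the symbolic refuter.

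The \emph{weight} of a finite path of $\calC$ is $1$ if it contains an accepting state after its first position, and $0$ otherwise.
Given $u\in M^*$ and $v\in M^+$, write $z\Rightarrow_e z'$ if some path on $v$ from $z$ to $z'$ has weight $e$.
A \emph{ranking of height $H$} for $(u,v)$ is a map $h:I\to\{0,\ldots,H-1\}$, where $I\subseteq Z$ contains all states reachable on $u$, such that
\begin{equation}\label{eq:rank}
z\in I\text{ and }z\Rightarrow_e z'\quad\text{imply}\quad z'\in I\text{ and }h(z')\geq h(z)+e.
\end{equation}

\begin{lemma}\label{lem:rank}
If $(u,v)$ has a ranking, then $\calC$ rejects $uv^\omega$.
If $\calC$ rejects $uv^\omega$, then $(u,v)$ has a ranking of height $N$.
If $\calC$ rejects $uv^\omega$ and is trapping, then $(u,v^N)$ has a ranking of height $2$.
\end{lemma}
\begin{proof}
Given a ranking, consider the states of a run after $u,uv,uv^2,\ldots$.
They lie in $I$, and their ranks never decrease.
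The rank increases in each iteration that visits $Z_F$, so there are finitely many such iterations.

Now suppose $uv^\omega$ is rejected.
Let $I$ be the set of states reachable on words in $uv^*$. It is closed under $\Rightarrow$.
No $\Rightarrow$-cycle in $I$ has positive weight, since such a cycle would give an accepting run.
Let $h(z)$ be the largest total weight of a $\Rightarrow$-walk within $I$ that ends in $z$, allowing the empty walk.
Removing cycles preserves the weight, so $h(z)\leq N-1$.
Extending a walk by one edge proves \eqref{eq:rank}.

Suppose further that $\calC$ is trapping.
A path on $v^N$ from $I\cap Z_F$ would stay in $Z_F$ and repeat a state at two multiples of $|v|$, giving an accepting run.
So there is no such path.
Every path of weight $1$ ends in $Z_F$.
Hence the map that is $1$ on $I\cap Z_F$ and $0$ on $I\setminus Z_F$ is a ranking for $(u,v^N)$.
\end{proof}

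\begin{lemma}[Soundness]\label{lem:sound}
If $(u,v)$ has an $H$-certificate, then $\calC$ rejects $uv^\omega$.
\end{lemma}
\begin{proof}
Let $r=|v|$, and let $z_0z_1\cdots$ be the part of a run that starts after $u$.
By (C3), $z_0$ has a from-letter in $R_1$, say with value $a_0$.
Suppose $z_j$ has a from-letter with value $a_j$ in $R_i$, where $i=(j\bmod r)+1$.
By (C1), this letter carries $\mu_i$.
By (C4) and (C2), $R_i$ contains a letter $\tto(z_{j+1},b_j)$ with $b_j\geq a_j$.
By (C5) or (C6), $z_{j+1}$ has a from-letter in the cyclically next block.
Its value $a_{j+1}$ is $b_j$ if $i<r$, and $b_j^+$ if $i=r$.

The sequence $a_0\leq b_0\leq a_1\leq b_1\leq\cdots$ is bounded and thus eventually constant.
Since $a_r,a_{2r},\ldots$ are even, almost all $b_j$ are even.
But $z_{j+1}\in Z_F$ requires $b_j$ to be odd. So the run is not accepting.
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
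If $(u,v)$ has a ranking of height $H$, then it has an $H$-certificate.
\end{lemma}
\begin{proof}
Let $h:I\to\{0,\ldots,H-1\}$ be the ranking and $v=\mu_1\cdots\mu_r$.
For $0\leq i\leq r$, let $I_i$ be the set of states reachable from $I$ on $\mu_1\cdots\mu_i$.
For $z'\in I_i$, define
\[
c_i(z'):=\max\{\,2h(z)+e \mid z\in I,\text{ some path on }\mu_1\cdots\mu_i\text{ from }z\text{ to }z'\text{ has weight }e\,\}.
\]
Then $c_0=2h$, and all these numbers are below $2H$. For $i\geq1$ we have:
\begin{enumerate}[label=(\roman*),nosep]
\item $c_i(z')\geq c_{i-1}(z)$ whenever $z'$ is a $\mu_i$-successor of $z\in I_{i-1}$;
\item $c_i(z')$ is odd whenever $z'\in I_i\cap Z_F$.
\end{enumerate}
By \eqref{eq:rank}, $I_r\subseteq I$ and $c_r(z')\leq2h(z')$.
Redefine $c_r(z')$ to be $2h(z')-1$ if $z'\in Z_F$, and $2h(z')$ otherwise.
By (ii), this does not decrease $c_r(z')$.
So (i) and (ii) still hold, and now $c_r(z')^+=c_0(z')$.

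Let $R_i$ consist of $\fr(z,c_{i-1}(z),\mu_i)$ for $z\in I_{i-1}$ and $\tto(z,c_i(z))$ for $z\in I_i$.
These letters exist by (ii).
Sort them by value, putting from-letters first in case of ties.
Then (C4) follows from (i), and (C6) from $c_r(z')^+=c_0(z')$.
The other conditions hold by construction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:detect}]
We take the union of the following automata.
The first accepts all words that are not well-formed, so the others only need to be correct on well-formed words.
\begin{enumerate}[label=(E\arabic*)]
\item Well-formedness is checked with $O(1)$ states.
\item To find a from-letter with the wrong move, guess that letter and a position in the binary code of its move.
Remember the position and its bit until the move that ends the block, and accept if the bits differ.
As $|M|\leq|L|^{2n}$, this takes $O(1+\log|M|)=O(N)$ states.
\item To refute (C2), remember the value of one letter and compare it with the next letter of the block. This takes $O(H)$ states.
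\item To refute (C3), simulate $\calC$ on $u$ and remember the state $z$ reached. Accept if $R_1$ has no from-letter for $z$. This takes $O(N)$ states.
\item To refute (C4), guess a letter $\fr(z,c,\mu)$ and remember only a $\mu$-successor $z'$ of $z$. Accept if the rest of the block has no to-letter for $z'$. This takes $O(N)$ states.
\item For each state $z$ and each bit position $j$ of a value, accept if one of the following holds:
\begin{itemize}[nosep]
\item some block has two from-letters for $z$;
\item some $\tto(z,c)$ occurs in $R_i$ with $i<r$, and $R_{i+1}$ has no from-letter for $z$ whose value agrees with $c$ in bit $j$;
\item some $\tto(z,c)$ occurs in $R_r$, and $R_1$ has no from-letter for $z$ whose value agrees with $c^+$ in bit $j$.
\end{itemize}
This condition depends only on the type of each letter, on whether its state is $z$, and on bit $j$ of $c$ and $c^+$ for its value $c$.
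In terms of these data, it is one fixed regular language over a fixed alphabet.
So each pair $(z,j)$ takes $O(1)$ states, for a total of $O(N\log H)$.
\end{enumerate}
None of these automata accepts a certificate.
Conversely, a word accepted by none of them is well-formed and satisfies (C1)--(C4).
For each of its to-letters, the relevant block has a unique from-letter for the same state, and its value is correct in every bit.
Hence (C5) and (C6) hold as well.
The transitions can be listed in polynomial time from those of $\calC$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
After a non-empty word $w$ of letters, the belief consists of $\bot$ and the states that $\calE_H$ reaches on $w$.
Thus $\fin$ is applicable exactly when $w$ is an $H$-certificate.
Only $\fin$ reaches the goal, it is not applicable in $s_0$, and no action can follow it.
So the conformant plans are exactly the $H$-certificates followed by $\fin$.

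If such a plan exists, $\calC$ rejects $uv^\omega$ by Lemma~\ref{lem:sound}. This is a witness word, and $\calT\models\varphi$.
If $\calT\models\varphi$, then $\calC$ rejects some word and hence some $uv^\omega$.
Lemmas~\ref{lem:rank} and~\ref{lem:complete} give an $N$-certificate, and a $2$-certificate in the trapping case.
The state counts follow from Lemma~\ref{lem:detect}.
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

We use two published results.
First, every property of infinite words that is definable in first-order logic with the order on positions is definable in LTL \cite{GPSS80}.
Second, call a set of states of a deterministic Muller automaton a \emph{loop} if it is the set of states of a reachable, non-empty closed walk.
The language of the automaton is recognized by a deterministic B\"uchi automaton if and only if every loop that contains an accepting loop is accepting \cite{Lan69}.

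\begin{lemma}\label{lem:long}
Fix $m\geq1$, and put $K:=2^{mk}$ for $k\geq2$.
For each of the following statements, there are a fixed $\exists\forall^m$ formula and systems $\calT_k$ with $\Theta(2^k)$ locations that satisfy it, such that the statement holds.
\begin{enumerate}[label=(\alph*),nosep]
\item The body $\psi_a$ is a reachability property. On every witness the proposition $\var{done}$ occurs, but not before position $2^K$.
\item On every witness $\var{done}$ occurs infinitely often, and from some point on its consecutive occurrences are at least $K!$ positions apart. We call this body $\psi_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Machines.}
Consider a machine with a finite control and one head on a ring of $K$ cells.
Addresses in $\mathbb{Z}_K$ are relative to the head, which is at address $0$.
Each cell has a \emph{mark} from a finite alphabet and holds one of $K$ distinct \emph{items}.
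Initially, the cell under the head is marked as the origin and the other cells are blank.

An instruction specifies a source and a target control state, a mark to be read, a mark to be written, and then one of five operations.
The operations $\mathsf{left}$, $\mathsf{right}$, and $\mathsf{stay}$ concern the head.
The operation $\mathsf{swap}$ exchanges the items at addresses $0$ and $1$, leaving the marks in place.
The operation $\mathsf{less}$ changes nothing, and \emph{claims} that the item at $0$ is smaller than the item at $1$.
A \emph{computation} is an infinite instruction sequence that respects control states and marks. Its claims need not be true.
Each machine below has a finite instruction set $\Gamma$ that does not depend on $k$, and some of its instructions are labeled $\var{done}$.

\emph{Systems.}
Let $t=2^k$.
The system $\calT_k$ starts with an unlabeled complete binary tree whose leaves are the elements of $\mathbb{Z}_t$.
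Its other locations are the triples $(x,e,\gamma)\in\mathbb{Z}_t\times\{-1,0,1\}\times\Gamma$.
Leaf $x$ leads to all triples with first component $x$, and $(x,e,\gamma)$ leads to all triples with first component $x+e$.
The label of a triple shows $e$, $\gamma$, whether $\gamma$ is labeled $\var{done}$, and which of $x=0$, $x=1$, $x=t-1$ hold.
All paths leave the tree simultaneously. We count time from that point, which is first-order definable.

The existential path supplies an arbitrary instruction sequence $\gamma_0\gamma_1\cdots$.
The first components of the $m$ universal paths are the base-$t$ digits of addresses $p_0,p_1,\ldots\in\mathbb{Z}_K$.
Every address sequence whose successive differences lie in $\{-1,0,1\}$ arises in this way.
The conditions $p_i=0$, $p_i=1$, and $p_{i+1}=p_i+c$ for $c\in\{-1,0,1\}$ are Boolean combinations of the labels at time $i$.
For example, $p_{i+1}=p_i+1$ says that a digit has $e=1$ if all lower digits equal $t-1$, and $e=0$ otherwise.
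The following are therefore propositional formulas:
\begin{itemize}[nosep]
\item $\var{cell}$: $p_{i+1}$ is $p_i-1$ on $\mathsf{right}$, $p_i+1$ on $\mathsf{left}$, and $p_i$ otherwise;
\item $\var{item}$: as $\var{cell}$, except that $\mathsf{swap}$ exchanges the addresses $0$ and $1$;
\item $\var{jump}$: the operation is $\mathsf{less}$, $p_i=0$, and $p_{i+1}=1$.
\end{itemize}
Let $\var{Err}(i)$ say that $\var{cell}$ holds at all times before $i$ and that one of two faults occurs at time $i$.
The first is that the source state of $\gamma_i$ differs from the target state of $\gamma_{i-1}$, or from the initial state if $i=0$.
The second is that $p_i=0$ and the mark read differs from the mark written at the last time $j<i$ with $p_j=0$, or from the initial mark at address $p_0$ if there is no such $j$.
This is a first-order condition on the labels up to time $i$.

A correct prefix of a computation never causes $\var{Err}$.
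If $\gamma_i$ is the first incorrect instruction, then $\var{Err}(i)$ holds for the address sequence that forever follows the cell scanned at time $i$.

\emph{Part (a).}
Take a deterministic machine that increments a $K$-bit counter in the marks until it overflows, and then repeats an instruction labeled $\var{done}$.
Let $\psi_a$ be an LTL formula for
\[
\F\neg\var{cell}\ \lor\ \exists i.\,\big(\var{done}_{\pi_1}(i)\land\forall j\leq i.\ \neg\var{Err}(j)\big).
\]
This is a reachability property, and the computation of the machine gives a witness.
For any witness, the second disjunct holds for all address sequences that follow a cell.
So $\var{done}$ occurs, and the instructions are correct up to its first occurrence. This takes at least $2^K$ steps.

\emph{Part (b).}
Number the cells $1,\ldots,K$ starting at the origin, whose mark is never erased, and let $a_i$ be the item currently in cell $i$.
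The machine can keep a constant number of pointers in the marks.
For pointers $i<j$, it can exchange $a_i$ and $a_j$ by adjacent swaps.
To \emph{compare} them, it carries $a_i$ to cell $j-1$ and guesses the result.
It claims this result by executing either $\mathsf{less}$ or $\mathsf{swap},\mathsf{less},\mathsf{swap}$, and then carries the item back.

The machine repeats the following \emph{pass}.
\begin{enumerate}[nosep]
\item Erase all pointers and claim $a_1<a_2<\cdots<a_K$.
\item Find the largest $i$ with $a_i<a_{i+1}$. If there is one, find the largest $j>i$ with $a_i<a_j$, exchange $a_i$ and $a_j$, reverse the items in cells $i+1,\ldots,K$, and repeat this step.
\item Reverse all items and execute the only instruction labeled $\var{done}$.
\end{enumerate}
Step 2 is the standard algorithm for the lexicographically next permutation.
If all claims in a pass are true for one linear order of the items, the pass goes through all $K!$ arrangements and ends with the sorted one.
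Let $\psi_b$ be an LTL formula for
\[
\big(\forall i.\ \neg\var{Err}(i)\big)\ \land\ \G\F\var{done}_{\pi_1}\ \land\ \big(\G(\var{item}\lor\var{jump})\to\F\G\neg\var{jump}\big).
\]
An address sequence satisfying $\G(\var{item}\lor\var{jump})$ follows an item, except that it may switch from $a$ to $a'$ when $a<a'$ is claimed.

To obtain a witness, order the items by their initial cells and let all guesses be true.
Every jump then leads to a larger item, so there are fewer than $K$ jumps.

Conversely, every witness is a computation with infinitely many passes.
Consider the graph of those pairs $(a,a')$ for which $a<a'$ is claimed infinitely often.
If it had a cycle, an address sequence could follow each item of the cycle until the next edge is claimed and then jump, and could do so forever.
This would violate $\psi_b$.
So the graph is acyclic and extends to a linear order.
Only finitely many claims are false for this order.
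Hence all sufficiently late passes take at least $K!$ steps.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
If $\chi$ is a recurrence property, so is every body in $\Phi_m(\chi)$.
Theorem~\ref{thm:main} therefore gives both upper bounds.
For the lower bounds, choose the propositions of Lemma~\ref{lem:long} disjoint from those of $\chi$.
By adding a vacuous conjunct to the reachability part if necessary, we make $\var{done}_{\pi_1}$ occur in the bodies below.

\emph{Recurrence properties.}
Since $\chi$ is not valid, some ultimately periodic word violates it.
Take the product of $\calT_k$ from Lemma~\ref{lem:long}(a) with a fixed deterministic system that generates this word.
On the product, $\psi_a\lor\chi[\pi_2]$ is equivalent to $\psi_a$.
So a witness exists, and every witness trace $xy^\omega$ has $|xy|\geq2^K$.

\emph{Other properties.}
A deterministic Muller automaton for $\chi$ has an accepting loop $C_0$ contained in a rejecting loop $C_1$.
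Choose a state in $C_0$ and a non-empty word $w$ that leads to it.
For $b\in\{0,1\}$, choose a non-empty word $w_b$ that leads from this state back to itself and visits exactly $C_b$.
After taking powers, $w_0$ and $w_1$ have the same length $\nu$. Then
\begin{equation}\label{eq:land}
w\,w_{b_0}w_{b_1}\cdots\models\chi\quad\text{if and only if}\quad b_i=1\text{ for only finitely many }i.
\end{equation}

Let $\calT_k$ be as in Lemma~\ref{lem:long}(b), and fix an NBA $\calB$ for $\neg\psi_b$.
The system $\calT'_k$ starts with a chain labeled $w$.
Its other locations are the triples $(l,q,j)$, where $l$ is a location of $\calT_k$, $q$ is a state of $\calB$, and $0\leq j<\nu$.
The chain leads to all $(l_{\var{init}},q,0)$.
For $j<\nu-1$, the location $(l,q,j)$ leads to $(l,q,j+1)$.
The location $(l,q,\nu-1)$ leads to $(l',q',0)$ for every successor $l'$ of $l$ and every $q'$.
The label of $(l,q,j)$ shows $\ell(l)$, $q$, and whether $j=0$.
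It also contains letter $j$ of $w_1$ if $q$ is accepting, and letter $j$ of $w_0$ otherwise.

All paths have $j=0$ at the same positions.
Sampling at these positions gives paths of $\calT_k$, each accompanied by an arbitrary sequence of states of $\calB$.
Let $\rho$ say that the state sequence on $\pi_2$ is \emph{not} a run of $\calB$ on the sampled paths.
Such a failure appears at the first sample or between two consecutive samples.
Thus $\rho$ is a first-order definable reachability property.
By \eqref{eq:land}, the body $\rho\lor\chi[\pi_2]$ is false exactly when $\pi_2$ carries an accepting run of $\calB$.
So a path of $\calT'_k$ is a witness exactly when its sampled path is a witness for $\psi_b$.
A witness therefore exists.
In any witness trace $xy^\omega$, the word $y$ contains $\var{done}$, and $y^\omega$ has $K!-1$ consecutive positions without it.
Hence $|y|\geq K!$.

\emph{Counting states.}
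In both cases $|L|=\Theta(2^k)$, so $K=\Theta(|L|^m)$.
If a faithful encoding yields the state set $S$, there is a conformant plan of length below $2^{|S|}$.
Taking its polynomial $p$ to be increasing, we get $p(2^{|S|}+|L|)\geq2^K$ in the first case and $p(2^{|S|}+|L|)\geq K!$ in the second.
Thus $|S|=\Omega(K)$ and $|S|=\Omega(K\log K)$, respectively.
Adding unreachable locations extends the bounds to all large values of $|L|$.
\end{proof}

\section{Proofs for Section~\ref{sec:sym}}\label{app:sym}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
A run with role $i\geq1$ is accepting exactly when it sets $\var{err}$.
This happens exactly when a guard or an announcement for $\pi_i$ fails.
Assume that there is no such failure. We show that an accepting run with role $0$ exists exactly when some $m$ paths falsify $\psi$.

A run with role $0$ is accepting exactly when it never sets $\var{dead}$ and, for each $\theta=\alpha\U\beta$, the condition $\neg\var{now}_\theta\lor\var{now}_\beta$ holds at the start of infinitely many steps.
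In such a run, the copies of $X$ follow $m$ infinite paths.
We claim that $\var{now}_\theta$ equals the truth value of $\theta$ at every position, and use induction on $\theta$.
Item 2 settles all cases except $\theta=\alpha\U\beta$.
If $\theta$ is true, item 2 propagates $\var{now}_\theta$ backwards from the next position where $\beta$ holds.
If $\theta$ is false and $\var{now}_\theta$ holds, item 2 forces $\var{now}_\theta\land\neg\var{now}_\beta$ from then on, which contradicts acceptance.
This proves the claim.
Since $\var{now}_\psi$ is initially false, the paths falsify $\psi$.
Conversely, given paths that falsify $\psi$, following them and guessing the true values yields an accepting run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strips}(a)]
We describe a control graph whose edges carry commands.
Each node becomes a fluent.
Each edge becomes an action that requires its source node, and whose effects execute the command and move to the target node.
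Thus the plan chooses a walk in the graph, and the non-determinism resolves the commands.

The other fluents are $Y$, a copy $\bar Y$, and the flags $\var{stem},e,\var{cs},\var{ct},\var{ls},\var{lt},\var{ok},\var{goal}$.
Of these flags, exactly $\var{cs},\var{ct},\var{ok}$ hold initially.
The graph has the following phases.
\begin{enumerate}
\item Run the initialization. Then run the step programs of any number of moves, forming a word $u$.
\item Non-deterministically either do nothing, or set $\var{stem}$ and clear $\var{ok}$.
The commands of phases 3 and 4 do nothing if $\var{stem}$ holds.
\item For each $y\in Y$, give $y$ and $\bar y$ the same non-deterministic value.
\item Run the step programs of one or more moves, forming a word $v$. After each move, execute $e:=e\lor\var{acc}$.
\item List any number of \emph{levels}.
A level is a sequence of cubes followed by the command $\mathsf{level}$.
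A cube is a sequence of literals over $Y$ followed by the command $\mathsf{cube}$.
\begin{itemize}[nosep]
\item A literal clears $\var{cs}$ if it is false on $\bar Y$, and clears $\var{ct}$ if it is false on $Y$.
\item $\mathsf{cube}$ executes $\var{ls}:=\var{ls}\lor(\var{cs}\land\neg\var{stem})$ and $\var{lt}:=\var{lt}\lor\var{ct}$, and then sets $\var{cs}$ and $\var{ct}$.
\item $\mathsf{level}$ executes $\var{ok}:=\var{lt}\land\neg e$ if $\var{ls}$ holds, and $\var{ok}:=\var{ok}\lor\var{lt}$ otherwise. It then clears $\var{ls}$ and $\var{lt}$.
\end{itemize}
\item Execute a final action that requires $\var{ok}$ and sets $\var{goal}$.
\end{enumerate}
The graph contains each command of Definition~\ref{def:step} twice, with parallel edges for the alternatives in a slot.
Apart from the initialization, it has $O(|Y|)$ further commands, each of constant size.
This gives the size bound.

After phase 4, the belief has two parts.
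In the states with $\var{stem}$, the register $Y$ ranges over exactly the states of $\calC$ reachable on $u$.
In the others, $(\bar Y,Y,e)$ ranges over exactly the triples $(z,z',e)$ with $z\Rightarrow_e z'$.

Read each level as a DNF, and let $B_0,B_1,\ldots\subseteq2^Y$ be the sets they define.
Let $I$ be the union of these sets, and let $h(z)$ be the largest $i$ with $z\in B_i$.
A state with $\var{stem}$ ends with $\var{ok}$ exactly when its register is in $I$.
For a triple $(z,z',e)$, the flags $\var{ls}$ and $\var{lt}$ at the end of level $i$ say whether $z\in B_i$ and whether $z'\in B_i$.
If $z\notin I$, then $\var{ok}$ stays true.
If $z\in I$, then $\var{ok}$ holds at the end exactly when $z'$ lies in a level after $h(z)$, or lies in level $h(z)$ and $e=0$.
This is condition \eqref{eq:rank}.

Hence the final action is applicable exactly when $h$ is a ranking for $(u,v)$.
Every ranking can be listed in this way.
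By Lemma~\ref{lem:rank}, a conformant plan exists exactly when $\calC$ rejects some $uv^\omega$.
By Lemma~\ref{lem:sym}, this holds exactly when $\calT\models\varphi$.
The plan spells $u$ and $v$, including the announced trace, so the encoding is faithful.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strips}(b)]
Apply Definition~\ref{def:cert} to the symbolic refuter with $H=N=2^{|Y|}$.
By Lemmas~\ref{lem:sym}--\ref{lem:complete}, a certificate exists exactly when $\calT\models\varphi$.
We spell each of its letters as a type tag followed by those of the following fields that it has: the $|Y|$ bits of its state, the $|Y|+2$ bits of its value with the most significant first, and the command names of its move.
The whole word is preceded by $|Y|+1$ padding symbols.

We recognize the words that do not spell a certificate by an automaton with a finite control and a register consisting of $Y$ and two more bits.
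A transition reads one symbol, tests a Boolean formula on the register, and sets and clears fixed sets of bits.
On the first symbol, the automaton chooses one of the checks from the proof of Lemma~\ref{lem:detect}.
Its control keeps track of the position within the current letter.
\begin{itemize}
\item (E1) needs only the control. It also checks the padding, the fields, and the parity of to-letters whose state contains $\var{acc}$. It accepts the empty word.
\item (E2) remembers one slot and its command name in the control.
\item (E3) loads a value into the register and compares it bit by bit with the next value.
\item (E4) runs the initialization during the padding, and then executes the commands of $u$ as their names are read.
It compares the register bit by bit with the state of each from-letter in $R_1$.
\item (E5) loads the state of a from-letter into the register and executes the commands named in that letter.
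It compares the result with the states of the later to-letters in the block.
\item (E6) guesses $z$ into the register during the padding and keeps $j$ in the control.
While reading a letter, it determines whether the state is $z$, and finds bit $j$ of $c$ and of $c^+$.
For the latter it suffices to know bit $j$ of $c$ and whether all lower bits are $1$.
It then advances the fixed automaton for (E6).
\end{itemize}
The number of control states and the total size of the transitions are polynomial in $|\calT|+|\varphi|$.

The fluents are the register, the control state in binary, and two flags $\var{run}$ and $\var{goal}$.
All actions require $\var{run}$, which holds initially.
Each symbol is an action with one effect per transition on that symbol, and one always enabled effect that moves the control to a non-final sink.
The action $\fin$ clears $\var{run}$, and it sets $\var{goal}$ exactly when the control state is non-final.
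The conformant plans are thus exactly the spelled certificates followed by $\fin$.
This gives correctness and faithfulness.
The number of fluents is $|Y|+O(\log(|\calT|+|\varphi|))=m|X|+O(|\varphi|+\log|\calT|)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fluents}]
Use the formula and systems of Lemma~\ref{lem:long}(b).
Represent the tree node with bit string $w$ by the string $w10\cdots0$ of length $k+1$, and reuse these bits for $x$ after the tree.
A constant number of further variables hold the label.
One direction suffices for each depth and branch of the tree, and for each label reached from a leaf.
After the tree, one direction suffices for each choice of $e$, of the carry position in $x+e$, and of the next label.
The guards check that these choices agree with the current state.
This gives $O(k)$ directions of size $O(k)$, and $|X|=k+O(1)$.

Theorem~\ref{thm:strips}(b) now yields $m|X|+O(\log|X|)$ fluents.
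A STRIPS problem with fluents $P$ has $2^{|P|}$ states, and every witness trace $xy^\omega$ has $|y|\geq K!$.
The counting argument in the proof of Theorem~\ref{thm:opt} gives $2^{|P|}=\Omega(K\log K)$ with $K=2^{mk}$.
Hence $|P|\geq mk+\log_2k-O(1)=m|X|+\log_2|X|-O(1)$.
\end{proof}

\end{document}
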